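\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\title{An elementary approach to the bias corrected blocks estimator of the extremal index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newenvironment{proofof}[1]{\medskip\noindent\textsc{Proof of #1.}\quad}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\refitem}{\par\smallskip\noindent\hangafter=1\hangindent=1.3em}

\begin{document}
\maketitle

\begin{abstract}
Drees (2011) showed that a quadratic combination of blocks estimators of the extremal index removes their leading bias term. His theorem starts from a functional limit theorem, which in turn rests on the theory of empirical cluster processes. We deduce the theorem from an exact identity, which also gives a sharper remainder. The identity shows that only one real-valued statistic has to converge. We prove this convergence directly from the mixing and covariance conditions, using second moments and Lindeberg's theorem. Empirical process theory is not needed, and one of the original conditions can be dropped.
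\end{abstract}

\section{Introduction}

Heat waves, storms and falling markets do much of their damage by lasting for several days. A first summary of such persistence is the extremal index, whose reciprocal can usually be read as the limiting mean size of a cluster of extreme observations.

Let $(X_i)_{i\in\N}$ be a stationary time series whose marginal distribution function $F$ is continuous near its right endpoint. Then $U_i:=F(X_i)$ satisfies $P\{U_i>1-u\}=u$ for all small $u\ge 0$. We assume that the series has extremal index $\theta\in(0,1]$, that is,
\begin{equation}\label{eq:ei}
 P\Big\{\max_{1\le i\le n}U_i\le 1-t/n\Big\}\;\longrightarrow\;e^{-\theta t},\qquad t>0 .
\end{equation}
Choose a block length $r=r_n$ and a sample fraction $v=v_n\to0$, and put $m:=\lfloor n/r\rfloor$ and $k:=nv$. Write $X_{i:n}$ for the $i$th smallest of $X_1,\dots,X_n$. The \emph{blocks estimator} divides the number of blocks that contain an exceedance by the number of exceedances:
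\[
 \hat\theta_{n,t}:=\frac{\sum_{j=1}^{m}\one\{\max_{(j-1)r<i\le jr}X_i>X_{n-\lceil kt\rceil:n}\}}
 {\sum_{i=1}^{mr}\one\{X_i>X_{n-\lceil kt\rceil:n}\}},\qquad 0<t\le1,
\]
with $0/0:=0$. Its natural centering is
\[
 \theta_{n,t}:=\frac{P\{\max_{1\le i\le r}U_i>1-vt\}}{rvt}.
\]
Both quantities lie in $[0,1]$.

Estimators of this type were studied by Hsing (1991a), Smith and Weissman (1994) and Weissman and Novak (1998), among others. Their bias $\theta_{n,t}-\theta$ can be large. Drees (2011) observed that its leading term is often a multiple of a power of $t$, and he constructed an estimator that eliminates this term without knowing the power. His main result, Theorem 3.5, is an asymptotic expansion of that estimator. Its stochastic hypothesis concerns the processes
\[
 W_n(t):=\sqrt k\,t\,(\hat\theta_{n,t}-\theta_{n,t}),\qquad W_n(0):=0,
\]
and requires that
\begin{equation}\label{eq:fclt}
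 (W_n(t))_{0\le t\le1}\;\longrightarrow\;Z\quad\text{weakly with respect to the supremum norm},
\end{equation}
where $Z$ is a continuous centered Gaussian process, with covariance function $c$, say.

Most of the work in that paper goes into \eqref{eq:fclt}. The argument begins with the uniform central limit theorem for cluster functionals of Drees and Rootz\'en (2010), which is based on entropy bounds. It then passes to random thresholds by Vervaat's lemma, with separate estimates for three ranges of $t$. Doukhan and G\'omez (2015) carried the part on deterministic thresholds over to $\tau$-dependent series, again by empirical process methods. Functional limit theorems also underlie the treatment of random thresholds for related estimators by Berghaus and B\"ucher (2018) and Cissokho and Kulik (2020). We know of no other proof of Drees' theorem.

We simplify both the deduction of the theorem and the verification of its hypothesis. For the deduction we use the same two cancellations as Drees, but we solve exactly for the remainder instead of expanding a ratio of limit processes. This gives the theorem, under its original hypotheses, in a few lines. It also shows that \eqref{eq:fclt} can be replaced with a bound on one integral of $W_n^2$ and the convergence of one integral of $W_n$.

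The larger saving is that these two properties have a short direct proof. When a threshold is lowered, the number of blocks with an exceedance grows by at most the number of new exceedances. This inequality controls the effect of the random threshold for each $t$ separately. Hence we need no maximal inequality, no tail quantile process and no special argument near $t=0$. We do not reprove \eqref{eq:fclt}; we show that the bias correction does not depend on it.

Several ingredients are classical. The comparison of an order statistic with deterministic levels at distance $x/\sqrt k$ follows the idea of Ghosh (1971). For its use in tail estimation see Hsing (1991b) and Scheffel et al.\ (2025, Appendix C). That moment bounds can replace tightness for integral functionals is known from Cremers and Kadelka (1986). The blocking and coupling steps are standard; cf.\ Leadbetter (1983) and Drees and Rootz\'en (2010).

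Section \ref{sect:int} states the limit theorem for integrals of blocks estimators, and Section \ref{sect:bias} contains the main result. The proofs are given in Section \ref{sect:proofs}. A reader interested only in Drees' theorem as originally stated may go straight to the proof of Theorem \ref{theo:main}, which in that case uses nothing from Theorem \ref{theo:int}.

\section{Asymptotics of integrated blocks estimators}\label{sect:int}

For a finite signed measure $\lambda$ on $(0,1]$ with total variation measure $|\lambda|$, the property we need is
\begin{equation}\label{eq:int}
 \int W_n^2\,d|\lambda|=O_P(1)\qquad\text{and}\qquad
 \int W_n\,d\lambda\;\longrightarrow\;\mathcal N\big(0,\sigma^2(\lambda)\big)\quad\text{weakly},
\end{equation}
where $\sigma^2(\lambda):=\iint c(s,t)\,\lambda(ds)\,\lambda(dt)$. By the continuous mapping theorem, \eqref{eq:fclt} implies \eqref{eq:int} for every $\lambda$.

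To obtain \eqref{eq:int} from conditions on the time series, fix $\eps>0$ and let
\[
 V_i:=\frac{1-U_i}{v}\wedge(1+\eps),\qquad Y_j:=(V_i)_{(j-1)r<i\le jr},\quad 1\le j\le m.
\]
Large observations correspond to small $V_i$. For large $n$ we have $P\{V_i<t\}=vt$ for $0\le t\le1+\eps$. For a vector $y$ of any length define
\[
 g_t(y):=\sum_i\one\{y_i<t\},\qquad f_t(y):=g_t(y)\wedge1 .
\]
We use the following conditions.
\begin{itemize}
\item[\bf(C1)] There are integers $1\le l=l_n=o(r)$ such that $\beta_{n,l}\,n/r\to0$, where
\[
 \beta_{n,l}:=\max_{1\le j<n-l}E\Big(\sup_{B\in\sigma(V_{j+l+1},\dots,V_n)}\big|P(B\mid V_1,\dots,V_j)-P(B)\big|\Big).
\]
\item[\bf(C2)] $r\to\infty$, $rv\to0$ and $r=o(\sqrt k)$.
\item[\bf(C3)] For all $s,t\in(0,1]$ there are finite limits
\[
 \frac{\Cov(g_s(Y_1),g_t(Y_1))}{rv}\to c_g(s,t),\qquad
 \frac{\Cov(f_s(Y_1),g_t(Y_1))}{rv}\to c_{fg}(s,t).
\]
\end{itemize}

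\begin{theorem}\label{theo:int}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] $\theta_{n,t}\to\theta$ for all $t\in(0,1]$.
\item[(ii)] Let $\lambda$ be a finite signed measure on $(0,1]$ such that, for $|\lambda|$-almost all $t$,
\begin{equation}\label{eq:smooth}
 \sqrt k\,\big(\theta_{n,t+x/\sqrt k}-\theta_{n,t}\big)\;\longrightarrow\;0\qquad\forall\,x\in\R .
\end{equation}
Then \eqref{eq:int} holds with $c(s,t)=\theta\big(s\wedge t-c_{fg}(s,t)-c_{fg}(t,s)\big)+\theta^2c_g(s,t)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
These assumptions follow from those under which Drees (2011, Corollary 2.4) derives \eqref{eq:fclt}, and the function $c$ is the same. His covariance conditions are written in terms of $1-t$. In his mixing condition we read the level $1-v_n(1-\eps)$ as $1-v_n(1+\eps)$, as is needed to cover the thresholds used there. His continuity condition (2.6) bounds the left-hand side of \eqref{eq:smooth} by a multiple of $|\theta_{n,t}-\theta|$, which tends to $0$ by (i). His condition (C4), a uniform bound on the second moments of the increments of $g_t(Y_1)$, is not required here.
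\end{remark}

\section{The bias corrected estimator}\label{sect:bias}

As in Drees (2011), suppose that for some $\delta>0$ and some constants $\theta_n$ and $c_n$
\begin{equation}\label{eq:bias}
\begin{gathered}
 \theta_{n,t}=\theta_n+c_nt^\delta+R_n(t),\qquad 0<t\le 1,\\
 d_n:=\sup_{0<t\le1}t|R_n(t)|=o(c_n),\qquad k^{-1/2}=o(c_n).
\end{gathered}
\end{equation}

\begin{example}\label{ex:wn}
In a model of Weissman and Novak (1998), also used by Drees, each observation repeats its predecessor with probability $1-\theta$ and is otherwise drawn afresh from $F$. Here
\[
 \theta_{n,t}=\frac{1-(1-vt)(1-\theta vt)^{r-1}}{rvt}.
\]
Taylor's formula gives an expansion with $\delta=1$, $\theta_n=\theta+(1-\theta)/r$, $c_n\sim-\theta^2rv/2$ and $d_n=O(r^2v^2)$. For instance, if $r\sim n^{1/8}$ and $v=n^{-1/3}$, then (C2) and \eqref{eq:bias} hold, and $d_n=o(k^{-1/2})$. For $\theta<1$ the largest observations have ties even if $F$ is continuous. Our proofs therefore allow for ties.
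\end{example}

Drees' estimator is
\begin{equation}\label{eq:est}
 \hat\theta_{n,\mu}:=\frac{\int\hat\theta_{n,s}\,\hat\theta_{n,t}\,\mu(ds,dt)}{\int(\hat\theta_{n,s}+\hat\theta_{n,t})\,\mu(ds,dt)},
\end{equation}
which we set to $0$ if the denominator vanishes. Here $\mu$ is a finite signed measure on $(0,1]^2$ with the following properties.
\begin{itemize}
\item[\bf(M1)] The image of $\mu$ under $(s,t)\mapsto st$ is the zero measure.
\item[\bf(M2)] $\kappa:=\int(s^\delta+t^\delta)\,\mu(ds,dt)\ne0$.
\item[\bf(M3)] $\int(st)^{-1}\,|\mu|(ds,dt)<\infty$.
\end{itemize}
Since $\delta$ is unknown, in practice one chooses $\mu$ so that (M2) holds for all $\delta>0$.

\begin{example}
Let $\mu$ have mass $1$ at $(1,a^2)$ and mass $-1$ at $(a,a)$, where $0<a<1$. Then (M1)--(M3) hold with $\kappa=(1-a^\delta)^2$, and $\hat\theta_{n,\mu}$ is Aitken's (1926) $\Delta^2$-extrapolation of $\hat\theta_{n,1},\hat\theta_{n,a},\hat\theta_{n,a^2}$.
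\end{example}

For Borel sets $B\subset(0,1]$ put
\[
 \rho(B):=\int\frac{\one_B(s)+\one_B(t)}{st}\,|\mu|(ds,dt),\qquad
 \lambda_\mu(B):=\frac1\kappa\int\Big(\frac{s^\delta}{t}\one_B(t)+\frac{t^\delta}{s}\one_B(s)\Big)\,\mu(ds,dt).
\]
By (M3) the measure $\rho$ is finite, and $|\lambda_\mu|\le\rho/|\kappa|$. The linear part of the estimation error is given by the functional
\[
 L(e):=\frac1\kappa\int\big(s^\delta e(t)+t^\delta e(s)\big)\,\mu(ds,dt)=\int t\,e(t)\,\lambda_\mu(dt).
\]

\begin{theorem}\label{theo:main}
Assume \eqref{eq:bias}, (M1)--(M3) and one of the following:
\begin{enumerate}
\item[(a)] convergence \eqref{eq:fclt};
\item[(b)] conditions (C1)--(C3), and \eqref{eq:smooth} for $\rho$-almost all $t$.
\end{enumerate}
Then
\begin{equation}\label{eq:exp}
 \hat\theta_{n,\mu}=\theta_n+k^{-1/2}\int W_n\,d\lambda_\mu+L(R_n)+O_P\Big(\frac{(k^{-1/2}+d_n)^2}{|c_n|}\Big).
\end{equation}
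Moreover, with a random variable $\xi\sim\mathcal N(0,\sigma^2(\lambda_\mu))$ on a suitable probability space,
\begin{equation}\label{eq:expd}
 \hat\theta_{n,\mu}=^d\theta_n+k^{-1/2}\xi+L(R_n)+o_P(k^{-1/2}+d_n).
\end{equation}
If $d_n=o(k^{-1/2})$, then
\begin{equation}\label{eq:clt}
 \sqrt k\,(\hat\theta_{n,\mu}-\theta_n)\;\longrightarrow\;\xi\quad\text{weakly}.
\end{equation}
In case (a) one may take $\xi=\int Z\,d\lambda_\mu=\kappa^{-1}\int\big(s^\delta t^{-1}Z(t)+t^\delta s^{-1}Z(s)\big)\,\mu(ds,dt)$.
\end{theorem}

Assertions \eqref{eq:expd} and \eqref{eq:clt} in case (a) are Theorem 3.5 of Drees (2011). By Remark \ref{rem:compare}, case (b) covers every time series for which that paper establishes (a). The next remark corresponds to his Remark 3.6.

\begin{remark}\label{rem:auto}
If (C1)--(C3) and \eqref{eq:bias} hold with $d_n=o(k^{-1/2})$, then \eqref{eq:smooth} holds for all $t<1$. Thus \eqref{eq:clt} needs no continuity condition if $\rho\{1\}=0$. The same is true for arbitrary $\rho$ if the expansion of $\theta_{n,t}$, with remainder $o(k^{-1/2})$, also holds uniformly on a neighborhood of $1$.
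\end{remark}

The explicit remainder in \eqref{eq:exp} gives slightly more than \eqref{eq:clt}: the sequence $\sqrt k(\hat\theta_{n,\mu}-\theta_n-L(R_n))$ converges weakly to $\xi$ as soon as $\sqrt k\,d_n^2=o(c_n)$. As in the original theorem, the centering involves $\theta_n$. The difference $\theta_n-\theta$ has to be controlled through the block length.

\section{Proofs}\label{sect:proofs}

Throughout, $n$ is large. Mixing enters only through the following standard fact, which follows by induction from the definition of $\beta_{n,l}$ (Eberlein, 1984). If $q$ stretches of $V_1,\dots,V_n$ are separated by gaps of at least $l$ indices, then their joint law differs from the product of their laws by at most $q\beta_{n,l}$ on every measurable set. Hence, on an extended probability space, they coincide with independent copies outside an event of probability at most $q\beta_{n,l}$. For $q\le m$ this bound tends to $0$ by (C1).

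\begin{proofof}{Theorem \ref{theo:int}}
Split $Y_j$ into its first $r-l$ coordinates $Y_j'$ and its last $l$ coordinates $Y_j''$.

(i) Let $q:=\lfloor1/(rv)\rfloor\le m$, so that $qrv\to1$. Replace $Y_1,\dots,Y_q$ with $Y_1',\dots,Y_q'$, factorize, and restore the omitted coordinates. This gives
\[
 \Big|P\Big\{\max_{i\le qr}U_i\le1-vt\Big\}-(1-rvt\,\theta_{n,t})^q\Big|\le2qlvt+q\beta_{n,l}\to0 .
\]
By monotonicity, \eqref{eq:ei} holds locally uniformly in $t$, so the probability tends to $e^{-\theta t}$. Taking logarithms yields $\theta_{n,t}\to\theta$.

\medskip
(ii) Put $h_t:=f_t-\theta g_t$ and, for bounded measurable $\phi$,
\[
 N(t):=\sum_{j=1}^mg_t(Y_j),\qquad D(t):=\sum_{j=1}^mh_t(Y_j),\qquad
 Z_n(\phi):=\frac1{\sqrt k}\sum_{j=1}^m\big(\phi(Y_j)-E\phi(Y_j)\big).
\]
We have $h_t=\psi\circ g_t$, where $\psi(x):=(x\wedge1)-\theta x$ is $1$-Lipschitz and $\psi(0)=0$. Since $g_t$ is nondecreasing in $t$, it follows that
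\begin{equation}\label{eq:lip}
 |h_s-h_t|\le|g_s-g_t|,\qquad |D(s)-D(t)|\le|N(s)-N(t)|,\qquad 0\le s,t\le1+\eps .
\end{equation}
Furthermore,
\begin{equation}\label{eq:means}
 EN(t)=mrvt,\qquad ED(t)=mrvt\,(\theta_{n,t}-\theta),\qquad 0\le k-mrv\le rv,
\end{equation}
and $E\,g_1(Y_1)^2=O(rv)$ by (C2) and (C3).

\medskip\noindent\emph{Step 1: coupling.}
Couple the odd blocks $Y_1,Y_3,\dots$ with independent copies, and do the same for the even blocks. Let $\Omega_n$ be the event that both couplings succeed, so that $P(\Omega_n)\to1$. Splitting $Z_n(\phi)$ into its odd and even parts gives
\begin{equation}\label{eq:var}
 E\big(\one_{\Omega_n}Z_n(\phi)^2\big)\le\frac{2m}k\Var\phi(Y_1)\le\frac{2E\,\phi(Y_1)^2}{rv}.
\end{equation}
The variable $|g_s-g_t|(Y_1)$ is at most $r$ and has mean $rv|s-t|$. Therefore
\begin{equation}\label{eq:incr}
 E\big(\one_{\Omega_n}Z_n(\phi)^2\big)\le2r|s-t|\qquad\text{for }\phi=g_s-g_t\text{ and for }\phi=h_s-h_t .
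\end{equation}
As $g_0=0$ and $r=o(k)$, this shows that $N(1+\eps)/k\to1+\eps$ in probability. We may thus shrink $\Omega_n$ so that $N(1+\eps)>\lceil k\rceil$ on it. We also remove two null sets. The first is the event that $X_i\ne X_j$ but $U_i=U_j$ for some $i,j$. The second is the event that two of the independent copies of the same parity share a value below $1+\eps$, a range in which the law of $V_i$ has no atom.

For $t\in(0,1]$ let $\tau_t$ be the $(\lceil kt\rceil+1)$th smallest of $V_1,\dots,V_n$. On $\Omega_n$ we have $\tau_t<1+\eps$, and $X_i>X_{n-\lceil kt\rceil:n}$ if and only if $V_i<\tau_t$. At most $\lceil kt\rceil$ of the $V_i$ are below $\tau_t$, and more than $\lceil kt\rceil$ are at most $\tau_t$. Those of the latter that $N(\tau_t)$ does not count lie in one odd block, one even block, or among the last $n-mr$ observations. Hence, on $\Omega_n$,
\begin{equation}\label{eq:tau}
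 |N(\tau_t)-kt|\le3r,\qquad D(\tau_t)=N(\tau_t)\,(\hat\theta_{n,t}-\theta).
\end{equation}

\medskip\noindent\emph{Step 2: removing the random threshold.}
Let $\Delta_n(t):=W_n(t)-Z_n(h_t)$. By \eqref{eq:means} and \eqref{eq:tau}, $\sqrt k\,\Delta_n(t)$ differs from $D(\tau_t)-D(t)$ by at most $4r$ on $\Omega_n$. For any $s\in(0,1+\eps]$, \eqref{eq:lip} gives
\[
 |D(\tau_t)-D(s)|\le|N(s)-kt|+3r\le\big|\sqrt k\,Z_n(g_s)+k(s-t)\big|+4r .
\]
So on $\Omega_n$ we obtain a bound in which $\tau_t$ no longer appears:
\begin{equation}\label{eq:key}
 |\Delta_n(t)|\le\big|Z_n(g_s)+\sqrt k\,(s-t)\big|+\frac{|D(s)-D(t)|}{\sqrt k}+\frac{8r}{\sqrt k}.
\end{equation}

We use it twice. First take $s=t$. By \eqref{eq:var} and $g_t\le g_1$, there is a constant $K$ such that
\begin{equation}\label{eq:L2}
 E\big(\one_{\Omega_n}\Delta_n(t)^2\big)\le K\qquad\text{for all large $n$ and all }t\in(0,1].
\end{equation}
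As $|h_t|\le g_1$, a bound of the same kind holds for $Z_n(h_t)$, and hence for $W_n(t)$. Integrating it with respect to $|\lambda|$ proves the first part of \eqref{eq:int}.

Next fix a $t$ that satisfies \eqref{eq:smooth}, fix $x\in\R$, and take $s=t+x/\sqrt k$. Then $r|s-t|\to0$, so $Z_n(g_s-g_t)$ and $Z_n(h_s-h_t)$ are $o_P(1)$ by \eqref{eq:incr}. By (i) and \eqref{eq:smooth},
\[
 ED(s)-ED(t)=mrv\big((s-t)(\theta_{n,t}-\theta)+s(\theta_{n,s}-\theta_{n,t})\big)=o(\sqrt k).
\]
Thus \eqref{eq:key} becomes $|\Delta_n(t)|\le|Z_n(g_t)+x|+o_P(1)$. Apply this to each $x$ in a finite $\eta$-net of $[-M,M]$. It follows that, for all $\eta,M>0$,
\[
 \limsup_{n\to\infty}P\{|\Delta_n(t)|>2\eta\}\le\limsup_{n\to\infty}P\{|Z_n(g_t)|>M\}.
\]
The right-hand side is $O(M^{-2})$ by \eqref{eq:var}, so $\Delta_n(t)\to0$ in probability. In view of \eqref{eq:L2}, $E(\one_{\Omega_n}|\Delta_n(t)|)$ tends to $0$ and is bounded by $\sqrt K$. Fubini's theorem and dominated convergence now give $\int|\Delta_n|\,d|\lambda|=o_P(1)$. Therefore
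\[
 \int W_n\,d\lambda=Z_n(\phi)+o_P(1),\qquad\text{where }\phi:=\int h_t\,\lambda(dt).
\]

\medskip\noindent\emph{Step 3: Lindeberg's theorem.}
By (i), $\Cov(f_s(Y_1),f_t(Y_1))/(rv)\to\theta(s\wedge t)$. Together with (C3), this yields $\Cov(h_s(Y_1),h_t(Y_1))/(rv)\to c(s,t)$. These ratios are uniformly bounded because $|h_t|\le g_1$. Hence $\Var\phi(Y_1)/(rv)\to\sigma^2(\lambda)$.

Put $\Lambda:=|\lambda|((0,1])$. The Lipschitz property of $\psi$ gives $|\phi(Y_1)-\phi(Y_1')|\le\Lambda\,g_1(Y_1'')$. A block contains $\lfloor r/l\rfloor$ disjoint stretches of length $l$, and the square of a sum of nonnegative terms is at least the sum of their squares. By stationarity,
\[
 E\,g_1(Y_1'')^2\le\frac{E\,g_1(Y_1)^2}{\lfloor r/l\rfloor}=o(rv).
\]
By \eqref{eq:var}, replacing each $Y_j$ with $Y_j'$ therefore changes $Z_n(\phi)$ by $o_P(1)$. The same bound shows that $(m/k)\Var\phi(Y_1')\to\sigma^2(\lambda)$. The $Y_j'$ are separated by gaps of length $l$, so they may be replaced with independent copies. The centered and normalized summands are bounded by $2\Lambda r/\sqrt k\to0$, and Lindeberg's theorem gives the second part of \eqref{eq:int}. (If $\sigma^2(\lambda)=0$, Chebyshev's inequality suffices.)
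\end{proofof}

\begin{proofof}{Theorem \ref{theo:main}}
Property \eqref{eq:int} holds for $\rho$ and for $\lambda_\mu$: in case (a) by the continuous mapping theorem, and in case (b) by Theorem \ref{theo:int}.

Write $\hat\theta_{n,t}=\theta_n+c_nt^\delta+e(t)$, so that $t\,e(t)=k^{-1/2}W_n(t)+tR_n(t)$, and put
\[
 S:=\int\big(e(s)+e(t)\big)\,\mu(ds,dt),\qquad Q:=\int e(s)e(t)\,\mu(ds,dt).
\]
By (M1), the functions $1$ and $(st)^\delta$ have $\mu$-integral $0$. Hence the denominator in \eqref{eq:est} equals $A:=c_n\kappa+S$, and the numerator equals $\theta_nA+c_n\kappa L(e)+Q$. Whenever $A\ne0$, we thus have the identity
\begin{equation}\label{eq:identity}
 \hat\theta_{n,\mu}=\theta_n+L(e)+\frac{Q-S\,L(e)}{c_n\kappa+S}.
\end{equation}
Let $b_n:=k^{-1/2}+d_n=o(c_n)$. By \eqref{eq:int}, $\|e\|:=(\int t^2e(t)^2\,\rho(dt))^{1/2}=O_P(b_n)$. The definition of $\rho$ and the Cauchy--Schwarz inequality give
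\[
 |Q|\le\|e\|^2,\qquad |S|\vee|\kappa L(e)|\le\int t|e(t)|\,\rho(dt)\le\rho((0,1])^{1/2}\,\|e\| .
\]
So $A=c_n(\kappa+o_P(1))$, and the fraction in \eqref{eq:identity} is $O_P(b_n^2/|c_n|)$. Since $L(e)=k^{-1/2}\int W_n\,d\lambda_\mu+L(R_n)$, this proves \eqref{eq:exp}.

The remainder in \eqref{eq:exp} has the form $b_n\eta_n$ with $\eta_n=o_P(1)$. By \eqref{eq:int}, the pair $(\int W_n\,d\lambda_\mu,\eta_n)$ converges weakly to $(\xi,0)$. As $L(R_n)=O(d_n)$, we obtain \eqref{eq:clt}. Passing to almost surely convergent versions of the pair (Skorohod's theorem in $\R^2$) gives \eqref{eq:expd}. In case (a), $\int Z\,d\lambda_\mu$ has the law of $\xi$, so $\xi$ can be realized as this integral for a copy of $Z$.
\end{proofof}

\begin{proofof}{Remark \ref{rem:auto}}
By \eqref{eq:bias}, $\theta_{n,1}-\theta_{n,1/2}=c_n(1-2^{-\delta}+o(1))$, so Theorem \ref{theo:int}\,(i) implies $c_n\to0$. For fixed $t<1$ and $x\in\R$, the left-hand side of \eqref{eq:smooth} is $O(|c_n|+\sqrt k\,d_n)$, which tends to $0$. The same argument applies at $t=1$ if the expansion holds on a neighborhood of $1$.
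\end{proofof}

\bigskip
\noindent{\large\bf References}

\refitem Aitken, A.C. (1926). On Bernoulli's numerical solution of algebraic equations. \emph{Proc.\ Roy.\ Soc.\ Edinburgh} {\bf 46}, 289--305.

\refitem Berghaus, B., and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. \emph{Ann.\ Statist.} {\bf 46}, 2307--2335.

\refitem Cissokho, Y., and Kulik, R. (2020). Estimation of cluster functionals for regularly varying time series: sliding blocks estimators. arXiv:2005.11378.

\refitem Cremers, H., and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L^E_p$. \emph{Stoch.\ Proc.\ Appl.} {\bf 21}, 305--317.

\refitem Doukhan, P., and G\'omez, J.G. (2015). Empirical central limit theorem for cluster functionals without mixing. arXiv:1507.06184.

\refitem Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

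\refitem Drees, H., and Rootz\'en, H. (2010). Limit theorems for empirical processes of cluster functionals. \emph{Ann.\ Statist.} {\bf 38}, 2145--2186.

\refitem Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. \emph{Statist.\ Probab.\ Lett.} {\bf 2}, 291--293.

\refitem Ghosh, J.K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann.\ Math.\ Statist.} {\bf 42}, 1957--1961.

\refitem Hsing, T. (1991a). Estimating the parameters of rare events. \emph{Stoch.\ Proc.\ Appl.} {\bf 37}, 117--139.

\refitem Hsing, T. (1991b). On tail index estimation using dependent data. \emph{Ann.\ Statist.} {\bf 19}, 1547--1569.

\refitem Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} {\bf 65}, 291--306.

\refitem Scheffel, I., Oesting, M., and Stupfler, G. (2025). Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789.

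\refitem Smith, R.L., and Weissman, I. (1994). Estimating the extremal index. \emph{J.\ Roy.\ Statist.\ Soc.\ B} {\bf 56}, 515--528.

\refitem Weissman, I., and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. \emph{J.\ Statist.\ Plann.\ Inference} {\bf 66}, 281--288.

\end{document}
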